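\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\Cat}{\mathrm{Cat}}
\title{\textbf{Gibbs Sampling for Bayesian Matrix Completion\\ from a Random Start, down to the Spectral Threshold}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Bayesian matrix completion is commonly carried out with a Gibbs sampler that alternates between the two factors of the unknown matrix. The posterior is not log-concave, and existing sampling guarantees for such factor models need either a very strong signal or a fully observed matrix. We analyze the unmodified sampler, started from the prior, for $n\times n$ matrices of any fixed rank with Gaussian factors. A polylogarithmic number of observations per row is enough. At every fixed signal-to-noise ratio other than the spectral threshold, the sampler reaches the posterior in total variation within $O(\log n)$ sweeps. Above the threshold we prove a matching lower bound. The proof compares coupled chains in a norm taken from the Grassmann manifold, in which the injected noise does not drive them apart.
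\end{abstract}

\section{Introduction}

Applications of matrix completion, such as collaborative filtering, often require the uncertainty of the missing entries as well as an estimate of them. Bayesian probabilistic matrix factorization~\cite{SM} provides both. It writes the unknown matrix as $UV^T$, puts Gaussian priors on the factors, and draws $U$ given $V$ and $V$ given $U$ in turn. Each draw consists of small independent Gaussian regressions, so a sweep is cheap. The statistical accuracy of Bayesian estimators of this kind has been studied in~\cite{MA}. We consider the computational question: how many sweeps are needed before the output is a sample from the posterior?

The difficulty is that the posterior of $(U,V)$ is not log-concave. One way around it is to change the model, for example to a nuclear norm prior~\cite{Tolbert}. For blocked Gibbs samplers, \cite{CPZ} bounds coupling times when the target is Gaussian and treats matrix factorization numerically. The closest rigorous result with missing entries is \cite{MR}. It shows that Langevin dynamics for a symmetric factorization, started near an optimum, samples in polynomial time from the posterior restricted to a neighborhood of a manifold of optima. It requires a signal-to-noise ratio that grows polynomially with the dimension.

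At constant signal-to-noise ratio the posterior does not concentrate near an optimum, since every row of each factor keeps a variance of order one. The closest results in this regime concern fully observed matrices of rank one. The diffusion sampler of~\cite{MW} has Wasserstein error $o(\sqrt n)$ when the ratio exceeds a large constant, and its authors conjecture that sampling remains possible down to the algorithmic threshold for estimation. For a spherical spike, \cite{GGY} proves that Langevin dynamics mixes in logarithmic time from a random start, again when the ratio is a large constant. Approximate message passing is known to work from a random start~\cite{LFW}, but it produces an estimate and not a sample.

This paper answers the question for square matrices of any fixed rank, at every fixed signal-to-noise ratio $s$ except the spectral threshold $s=1$. Started from the prior, the Gibbs sampler is within total variation distance $o(1)$ of the full posterior after $O(\log n)$ sweeps. For $s>1$ this order cannot be improved. The sampler needs no spectral initialization, reparametrization, clipping or sample splitting. To our knowledge, no polynomial-time sampler was known for this posterior at constant $s>1$ when most entries are missing.

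Section~\ref{sec:back} introduces the model and the geometry that we use. Section~\ref{sec:alg} describes the sampler and a coupling of its trajectories. Section~\ref{sec:theory} states the results and compares them with earlier ones, and Section~\ref{sec:conc} lists what remains open. All proofs are in the Appendix.

\section{Background}\label{sec:back}
\subsection{The posterior distribution}

Let $U^*,V^*\in\R^{n\times r}$ have independent $N(0,1)$ entries. Rows of matrices are written as lowercase column vectors. Let $\omega_{ij}\sim\mathrm{Bernoulli}(p)$ and $g_{ij}\sim N(0,1)$, all independent. The data are the set $\Omega=\{(i,j):\omega_{ij}=1\}$ and the values
\[
Y_{ij}=\langle u_i^*,v_j^*\rangle+\sigma g_{ij},\qquad (i,j)\in\Omega .
\]
The posterior has density
\[
\pi(U,V)\propto\exp\Big(-\frac{\|U\|_F^2+\|V\|_F^2}{2}-\frac1{2\sigma^2}\sum_{(i,j)\in\Omega}(Y_{ij}-\langle u_i,v_j\rangle)^2\Big).
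\]
It is invariant under $(U,V)\mapsto(UG,VG)$ for orthogonal $G$. By Bayes' rule, the data and a posterior sample have the same joint law as the data and $(U^*,V^*)$. This is known as the Nishimori identity~\cite{ZK}.

The signal-to-noise ratio is $s=np/\sigma^2$. We write
\[
A=\sigma^{-2}(\omega_{ij}Y_{ij})_{ij},\qquad \beta=2\sqrt s,\qquad h=1+s,\qquad \kappa=h/\beta .
\]
Note that $\kappa>1$ whenever $s\ne1$. For large $n$, the bulk of the singular values of $A$ fills $[0,\beta]$. If $s>1$ there are also $r$ outliers near $h$, and if $s<1$ there are none.

\subsection{The geometry of a factor}

In low-rank optimization it is often better to measure progress on a manifold of subspaces or of fixed-rank matrices than on the factors~\cite{KMO,ZY}. We use a version of this idea that includes the prior. To $X\in\R^{n\times r}$ we associate the column space of $\binom{X}{I}$, a point of the Grassmann manifold of $r$-planes in $\R^{n+r}$. To first order, a perturbation $\Delta$ of $X$ moves this plane only through the component of $\binom{\Delta}{0}$ orthogonal to it. The squared length of that component is
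\begin{equation}\label{eq:norm}
\|\Delta\|_X^2=\min_{K\in\R^{r\times r}}\big(\|\Delta+XK\|_F^2+\|K\|_F^2\big)=\|D\|_F^2+\|X^TD\|_F^2,\qquad D=(I+XX^T)^{-1}\Delta .
\end{equation}
We have $\|D\|_F\le\|\Delta\|_X\le\|\Delta\|_F\le(1+\|X\|^2)\|D\|_F$, where $\|\cdot\|$ is the operator norm.

\section{Algorithm}\label{sec:alg}

\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
\textbf{Algorithm 1} The Gibbs sampler of~\cite{SM}, with fixed hyperparameters.\\[3pt]
\textbf{Input:} Observations $(Y_{ij})_{(i,j)\in\Omega}$; rank $r$; noise level $\sigma$.\\
\textbf{Initialization:} Draw $V^{(0)}$ from the prior.\\
\textbf{Loop:} For $k=1,2,\dots$
\begin{enumerate}
\item With $V=V^{(k-1)}$, draw the rows of $U^{(k)}$ independently from
\[
N\Big(\Sigma_i\,\sigma^{-2}\sum_j\omega_{ij}Y_{ij}v_j,\ \Sigma_i\Big),\qquad \Sigma_i^{-1}=I+\sigma^{-2}\sum_j\omega_{ij}v_jv_j^T .
\]
\item Draw $V^{(k)}$ given $U^{(k)}$ in the same way, with rows and columns exchanged.
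\end{enumerate}
\textbf{Output:} $(U^{(k)},V^{(k)})$.
\end{minipage}}
\end{center}

We treat the two half-sweeps together. Put $\nu=\sqrt{s/n}$, $X_{2k}=\nu V^{(k)}$, $X_{2k-1}=\nu U^{(k)}$ and $\Xi=(\omega_{ij}/p-1)_{ij}$. Let $A_t=A$ for even $t$ and $A_t=A^T$ for odd $t$, and define $\Xi_t$ likewise. For a state $X$ at time $t$, set
\[
H(X)=I+X^TX,\qquad K_i(X)=\sum_j(\Xi_t)_{ij}\,x_jx_j^T,
\]
and write $H_t=H(X_t)$. With independent standard Gaussian matrices $Z_t\in\R^{n\times r}$, Algorithm~1 reads $X_0=\nu Z_0$ and
\begin{equation}\label{eq:row}
x_{t+1,i}=\big(H_t+K_i(X_t)\big)^{-1}(A_tX_t)_i+\nu\big(H_t+K_i(X_t)\big)^{-1/2}z_{t+1,i}.
\end{equation}
Here $H_t+K_i(X_t)\succeq I$. We define $e_{t+1}=e(X_t,Z_{t+1})$ as the effect of the matrices $K_i$, so that
\begin{equation}\label{eq:step}
X_{t+1}=A_tX_tH_t^{-1}+\nu Z_{t+1}H_t^{-1/2}+e_{t+1}.
\end{equation}
The update is equivariant: replacing $(X_t,Z_{t+1})$ by $(X_tG,Z_{t+1}G)$, with $G$ orthogonal, replaces $X_{t+1}$ by $X_{t+1}G$.

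\subsection{Coupled updates}

Suppose that a chain at $X$ uses the noise $Z$. A second chain at $X'=X+\Delta$ may use $ZG$ for any orthogonal $G$ determined by the past, because $ZG$ is again standard Gaussian. With $H=H(X)$ and $H'=H(X')$, we take $G(X';X)$ to be the orthogonal polar factor of
\[
\Theta=H^{-1/2}(I-\Delta^TXH^{-1})H'^{1/2}
\]
(and $I$ if $\Theta$ is singular). Since $H'=H+X^T\Delta+\Delta^TX+\Delta^T\Delta$, we have $\Theta^T\Theta=I+O(\|\Delta\|_F^2)$. Also $\Delta^TXH^{-1}=D^TX$, with $D$ as in~\eqref{eq:norm}. Hence
\begin{align*}
G(X';X)H'^{-1/2}&=H^{-1/2}(I-D^TX)+O(\|\Delta\|_F^2),\\
X'H'^{-1}&=XH^{-1}(I-D^TX)+DH^{-1}+O(\|\Delta\|_F^2).
\end{align*}
So the map $\Psi(X')=A_tX'H'^{-1}+\nu ZG(X';X)H'^{-1/2}$ has derivative $\cL_{X,\Psi(X)}$ at $X$, where
\begin{equation}\label{eq:L}
\cL_{X,X_+}\Delta=A_tDH^{-1}-X_+D^TX .
\end{equation}
Substituting $K=D^TX+K'$ in~\eqref{eq:norm} and minimizing over $K'$ gives
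\begin{equation}\label{eq:key}
\|\cL_{X,X_+}\Delta\|_{X_+}^2=\|A_tDH^{-1}\|_F^2+\|X^TD\|_F^2-\big\|H(X_+)^{-1/2}\big(X_+^TA_tDH^{-1}+D^TX\big)\big\|_F^2 .
\end{equation}
The noise enters only through the last term, which can only reduce the distance. This identity will give both contraction near the posterior and escape from saddle points.

\section{Theoretical analysis}\label{sec:theory}

We let $n\to\infty$ under two assumptions.
\begin{enumerate}
\item The rank $r\ge1$ and the ratio $s=np/\sigma^2>0$ are fixed, and $s\neq1$.
\item The observation probability $p=p_n\le 1$ satisfies $np\ge(\log n)^{72}$.
\end{enumerate}
Let $\pi_k$ be the law of $(U^{(k)},V^{(k)})$ given the data. The expectations below are over the data.

\begin{thm}[Mixing time, upper bound]\label{thm:up}
There is $C=C(r,s)$ such that $\E\,\TV(\pi_k,\pi)\to0$ whenever $k=k_n\ge C\log n$.
\end{thm}

\begin{thm}[Mixing time, lower bound]\label{thm:low}
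If $s>1$, there is $c=c(r,s)>0$ such that $\E\,\TV(\pi_k,\pi)\to1$ whenever $1\le k=k_n\le c\log n$.
\end{thm}

\begin{rem}
A sweep costs $O(r^2|\Omega|+r^3n)$ operations, so a posterior sample costs $O(|\Omega|\log n)$. We have not tried to optimize the exponent $72$.
\end{rem}

The proof of Theorem~\ref{thm:up} has four steps. A leave-one-out argument shows that the term $e_{t+1}$ in~\eqref{eq:step} stays negligible. Time reversal shows that $H_t$ changes appreciably only a bounded number of times. When $H_t$ is nearly constant, each of its eigenvalues must be near $h$ or near $\beta$. Finally, \eqref{eq:key} shows that the chain leaves states with an eigenvalue near $\beta$ within $O(\log n)$ steps, and that it can be merged with a stationary chain once $H_t\approx hI$.

\subsection{Comparison with previous works}

Table~\ref{tab} compares sampling guarantees by four criteria.
\begin{enumerate}
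\item \textbf{Signal strength.} Which values of $s$ are covered?
\item \textbf{Model.} Are missing entries and ranks above one allowed?
\item \textbf{Initialization.} Does the chain need an informative start?
\item \textbf{Accuracy.} In what sense is the output close to the posterior?
\end{enumerate}

\begin{table}[htbp]
\centering\small
\begin{tabular}{lllll}
\toprule
 & Signal strength & Model & Initialization & Accuracy\\
\midrule
\cite{MR} & $s\ge\mathrm{poly}(n)$ & missing entries, rank $r$ & near an optimum & TV, restricted target\\
\cite{MW} & large constant & fully observed, rank $1$ & (diffusion sampler) & $W_2=o(\sqrt n)$\\
\cite{GGY} & large constant & fully observed, rank $1$ & random & TV\\
Theorem~\ref{thm:up} & every fixed $s\ne1$ & missing entries, rank $r$ & random & TV\\
\bottomrule
\end{tabular}
\caption{Guarantees for sampling from low-rank posteriors.}\label{tab}
\end{table}

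These works use symmetric models and other priors, so their theorems are not special cases of ours. In particular, \cite{MR} allows a deterministic signal of growing rank, and \cite{MW} allows discrete priors.

Several of our techniques have precedents. Leave-one-out sequences were used for nonconvex iterations in~\cite{MWCC}, and union bounds over the low-dimensional parameters of an iteration appear in~\cite{LFW}. Transferring exponentially small probabilities from a stationary process is standard for hydrodynamic limits~\cite{KL}. Escape from a saddle point is proved by coupling in~\cite{Jin}. The states with an eigenvalue near $\beta$ resemble the aging states of spherical spin glasses~\cite{BDG}.

\section{Conclusion}\label{sec:conc}

For the Gaussian factor model at a fixed noncritical signal-to-noise ratio, the standard Gibbs sampler produces a posterior sample in nearly linear time from an uninformative start. Our constants depend on $r$ and $s$, and we have no result at $s=1$ or for parameters that grow with $n$. The guarantee is for data drawn from the model. Rectangular matrices, hyperpriors and non-Gaussian priors are also left open.

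\section*{Appendix}
\subsection*{A. Proof of Theorem~\ref{thm:up}}

Constants $C,c>0$ and those in $O(\cdot)$ depend only on $r$ and $s$. For matrices, $O(\cdot)$ refers to the Frobenius norm. We take $n$ large after all constants have been chosen. Put
\[
d=np,\quad T=\lfloor\log^2n\rfloor,\quad R=T^4,\quad\eta=T^{-8},\quad\zeta=T^{-3},\quad\bar\beta=\beta(1+1/T),
\]
so that $d\ge T^{36}$. Let $S_t=\nu V^*$ for even $t$ and $S_t=\nu U^*$ for odd $t$, and write $A_t=S_{t+1}S_t^T+W_t$. Let $\Lambda$ be the diagonal matrix of the top $r$ singular values of $A$, and let $Q_t$ hold the corresponding right singular vectors of $A_t$, so that $A_tQ_t=Q_{t+1}\Lambda$. Put $\mu_j=n^{-1}\sum_{i>r}\sigma_i(A)^{2j}$, where $\sigma_i(\cdot)$ is the $i$-th largest singular value. Finally, let
\[
L(U,V)=\exp\Big(\sigma^{-2}\sum_{\Omega}\big(Y_{ij}\langle u_i,v_j\rangle-\tfrac12\langle u_i,v_j\rangle^2\big)\Big)
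\]
be the likelihood ratio against pure noise, and let $\cZ$ be its mean under the prior.

\begin{lem}\label{lem:data}
There is an event $\cD$, determined by $(U^*,V^*,\omega,g)$ and of probability $1-o(1)$, on which the following hold. The limits are uniform on $\cD$.
\begin{enumerate}
\item[(a)] The rows of $U^*$ and $V^*$ have norm at most $\sqrt T$, $\|S_t\|_F\le C$, and $\|\Xi\|\le Cn/\sqrt d$.
\item[(b)] $\|W_t\|\le\bar\beta$, and hence $\sigma_{r+1}(A)\le\bar\beta$.
\item[(c)] $\mu_j\ge cT^{-3/2}\bar\beta^{2j}$ for $0\le j\le T$. For fixed $j$, $\mu_j\to s^j\Cat_j$, where $\Cat_j$ is the Catalan number.
\item[(d)] $\Lambda\to\lambda_*I$, where $\lambda_*=h$ if $s>1$ and $\lambda_*=\beta$ if $s<1$.
\item[(e)] $\cZ\le \exp(Cn)$.
\end{enumerate}
\end{lem}

All deterministic statements below are made on $\cD$. Put $a_t=Q_t^TX_t$ and $B_t=X_t-Q_ta_t$. For $k\le t$, put
\[
N_{t,k}=A_{t-1}\cdots A_k(I-Q_kQ_k^T),\qquad M_{k,t}=H_k^{-1}\cdots H_{t-1}^{-1}.
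\]
Then $\|N_{t,k}\|\le\bar\beta^{t-k}$ and $\|N_{t,k}\|_F^2=n\mu_{t-k}$. Iterating~\eqref{eq:step} gives, for $0\le j\le t$,
\begin{equation}\label{eq:bulk}
B_t=N_{t,t-j}X_{t-j}M_{t-j,t}+\sum_{k=t-j+1}^tN_{t,k}\big(\nu Z_kH_{k-1}^{-1/2}+e_k\big)M_{k,t}.
\end{equation}

A state $X$ at time $t$ is \emph{regular} if $\|X\|_F\le C_0:=\sqrt r(h+\sqrt s)+1$ and, for all $i$,
\[
\|x_i\|\le R/\sqrt n,\qquad\|(A_tX)_i\|\le R/(2\sqrt n),\qquad\|K_i(X)\|_F\le\eta .
\]
A noise matrix $Z$ is \emph{bounded} if its rows have norm at most $\sqrt T$ and $\nu\|Z\|_F\le\sqrt{rs}+1/2$. A trajectory is \emph{typical} if $X_0,\dots,X_T$ are regular, $Z_0,\dots,Z_T$ are bounded, and for all $k,l\le t\le T$,
\begin{align}
\|\nu Q_k^TZ_k\|&\le T/\sqrt n,\label{eq:n1}\\
\|\nu^2Z_k^TN_{t,k}^TN_{t,l}Z_l-1_{k=l}\,s\mu_{t-k}I\|&\le\bar\beta^{2t-k-l}\,T/\sqrt n,\label{eq:n2}\\
\|\nu X_k^TN_{t,k}^TN_{t,l}Z_l\|&\le\bar\beta^{2t-k-l}\|X_k\|_F\,T/\sqrt n\qquad(k<l).\label{eq:n3}
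\end{align}
The \emph{cold chain} is Algorithm~1. The \emph{stationary chain} has the same updates, but $V^{(0)}$ is drawn from its posterior marginal, and $Z_0$ is independent and unused.

The proof uses six further lemmas. The first two control the effect of the missing entries.

\begin{lem}\label{lem:pert}
Let $X,X',X''$ be regular and let $Z,Z'$ be bounded.
\begin{enumerate}
\item[(a)] $\|e(X,Z)\|_F\le\zeta$ and $\|e(X,Z)-e(X',Z')\|_F\le\zeta(\|X-X'\|_F+\nu\|Z-Z'\|_F)$.
\item[(b)] Suppose that $X'$ and $X''$ are within Frobenius distance $\tau\le c$ of $X$. Let $X_+'$ and $X_+''$ be their updates with the noises $ZG(X';X)$ and $ZG(X'';X)$. Then
\[
X''_+-X'_+=\cL_{X',X'_+}(X''-X')+O(\tau+\zeta)\|X''-X'\|_F .
\]
\end{enumerate}
\end{lem}

\begin{lem}\label{lem:reg}
For both the cold and the stationary chain, the probability that $\cD$ holds and the trajectory is not typical is at most $\exp(-cT)$. For the stationary chain, $\max_{t\le T}\|H_t-hI\|\to0$ in probability.
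\end{lem}

\begin{lem}\label{lem:jump}
For each $\delta\in(0,1)$ there is $m$ such that, with probability $1-o(1)$, the cold chain has at most $m$ times $t<T$ with $\|H_{t+1}-H_t\|>\delta$.
\end{lem}

Next we describe the states at which the chain can linger. If $s<1$, call $X$ \emph{$\epsilon$-critical}, and also an \emph{$\epsilon$-equilibrium}, when $\|H(X)-hI\|\le\epsilon$. If $s>1$, put
\[
a=Q_t^TX,\qquad E=I-\frac{a^Ta}{s-1},\qquad F=I-\frac{aa^T}{s-1},
\]
so that $Fa=aE$, and call $X$ \emph{$\epsilon$-critical} when
\[
\|aE\|\le\epsilon\qquad\text{and}\qquad\|H(X)-\beta E-h(I-E)\|\le\epsilon .
\]
Such a state is an \emph{$\epsilon$-saddle} if $\|E\|\ge1/2$, and an \emph{$\epsilon$-equilibrium} otherwise.

For small $\epsilon$, each singular value of $a$ is then within $O(\epsilon)$ of $0$ or $\sqrt{s-1}$. So $E$ and $F$ are within $O(\epsilon)$ of orthogonal projectors $E^\circ$ and $F^\circ$ of equal rank. At an equilibrium these projectors vanish, $H(X)=hI+O(\epsilon)$, and $a/\sqrt{s-1}$ is within $O(\epsilon)$ of an orthogonal matrix. On a typical trajectory, \eqref{eq:step}, \eqref{eq:n1} and Lemma~\ref{lem:pert}(a) give
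\begin{equation}\label{eq:top}
a_{t+1}=\lambda_*a_tH_t^{-1}+o(1).
\end{equation}
If $s>1$ and $X_t$ is $\epsilon$-critical, then $a_tH_t=ha_t+O(\epsilon)$, and therefore
\begin{equation}\label{eq:slow}
a_{t+1}=a_t+O(\epsilon).
\end{equation}

\begin{lem}\label{lem:class}
For each $\epsilon>0$ there are $\ell$ and $\delta>0$ such that, for large $n$, every typical trajectory has the following property. If $\ell\le t\le T-\ell$ and $\|H_{k+1}-H_k\|\le\delta$ for $t-\ell\le k<t+\ell$, then $X_t$ is $\epsilon$-critical.
\end{lem}

\begin{lem}\label{lem:lin}
There is $\gamma\in(0,1)$ such that the following holds for all small $\epsilon$. Let $X,X_+$ be consecutive states of a typical trajectory, let $\Delta_+=\cL_{X,X_+}\Delta$, and let $D$ be as in~\eqref{eq:norm}.
\begin{enumerate}
\item[(a)] If $X$ is an $\epsilon$-equilibrium and $\|X^TD-D^TX\|_F\le\epsilon\|D\|_F$, then $\|\Delta_+\|_{X_+}\le(1-\gamma)\|\Delta\|_X$.
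\item[(b)] If $X$ is an $\epsilon$-saddle, put $y_X(\Delta)=\|FQ_t^T\Delta E\|_F$ and $y=y_X(\Delta)$. Then
\begin{align*}
y_{X_+}(\Delta_+)&=\kappa y+O(\epsilon)\|\Delta\|_X,\\
\|\Delta_+\|_{X_+}^2&\le\kappa^2y^2+(\kappa^2-\gamma)(\|\Delta\|_X^2-y^2)+O(\epsilon)\|\Delta\|_X^2 .
\end{align*}
\end{enumerate}
\end{lem}

\begin{lem}\label{lem:esc}
Let $s>1$. There is $C_1$ such that, for all small $\epsilon$, with probability $1-o(1)$ the cold chain is not an $\epsilon$-saddle at $\lceil C_1\log n\rceil$ consecutive times in $[0,T]$.
\end{lem}

We now prove the theorem. Choose, in this order, a small $\epsilon_0$, a large integer $\ell_0$, and a small $\epsilon\le\epsilon_0$. Then take $\ell$ and $\delta$ from Lemma~\ref{lem:class}, and $m$ from Lemma~\ref{lem:jump}. If $s<1$, put $C_1=1$.

By Lemmas~\ref{lem:reg}--\ref{lem:class} and the pigeonhole principle, with probability $1-o(1)$ the cold chain is $\epsilon$-critical at $\lceil C_1\log n\rceil$ consecutive times between $\ell$ and $C\log n$. By~\eqref{eq:slow}, these states are all saddles or all equilibria. By Lemma~\ref{lem:esc}, we may assume that they are equilibria. By Lemmas~\ref{lem:reg} and~\ref{lem:class}, with probability $1-o(1)$ the stationary chain is an $\epsilon$-equilibrium at all times in $[\ell,T-\ell]$.

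We couple the stationary chain $X_t$ with the cold chain $X_t'$ in three phases, and write $\Delta_t=X_t'-X_t$. Along the way we \emph{rotate} the cold chain, which means that we record $X_t'G$ in place of $X_t'$ for an orthogonal $G$ determined by the past. By equivariance, the unrotated chain is still driven by independent standard Gaussian noise, so it is an exact copy of Algorithm~1. Being regular and being an equilibrium are invariant under rotation. We may therefore work on the events of the previous paragraph.

\emph{Phase 1.} Both chains use the same noise. From time $\ell$ on, divide time into blocks of $\ell_0$ steps. If $s>1$, rotate the cold chain at the start of each block so as to minimize $\|Q_t^T\Delta_t\|_F$. The phase stops at the end of the first block after which $\|\Delta_t\|_F\le\epsilon_0$.

Consider a block during which both chains are $\epsilon$-equilibria. By~\eqref{eq:step}, $\Delta_{t+1}=A_t\Delta_t/h+O(\epsilon)$ within it. If $s<1$, then $\|A_t\|/h\to1/\kappa$. If $s>1$, then $Q_t^T\Delta_t=O(\epsilon)$ at the start of the block, $\Lambda/h\to I$, and $A_t/h$ has norm at most $1/\kappa+o(1)$ on the orthogonal complement of $Q_t$. In both cases, at the end of the block,
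\[
\|\Delta_t\|_F\le C\kappa^{-\ell_0}+C\ell_0\epsilon\le\epsilon_0 .
\]
So Phase~1 stops by time $C\log n$.

\emph{Phase 2.} At each step, rotate the cold chain so as to minimize $\|\Delta_t\|_{X_t}$, and drive it with $Z_{t+1}G(X_t';X_t)$. The first-order condition of the minimization says that $X_t'^TD$ is symmetric. Thus $X_t^TD$ is symmetric up to $O(\|\Delta_t\|_F)\|D\|_F$. As long as $\|\Delta_t\|_{X_t}\le\epsilon_0$, Lemma~\ref{lem:pert}(b) and Lemma~\ref{lem:lin}(a), with $C\epsilon_0$ in place of $\epsilon$, give
\[
\|\Delta_{t+1}\|_{X_{t+1}}\le(1-\gamma+C\epsilon_0)\|\Delta_t\|_{X_t}\le(1-\gamma/2)\|\Delta_t\|_{X_t}.
\]
After $C\log n$ further steps, $\|\Delta_t\|_F\le1/n$.

\emph{Phase 3.} The laws of the next two states are Gaussian with independent rows, whose covariances lie between $c\nu^2I$ and $\nu^2I$. Their means differ by $O(\|\Delta_t\|_F)$, by Lemma~\ref{lem:pert}(a) with $Z=Z'=0$. By~\eqref{eq:K} below, the squared differences of the matrices $H+K_i$ sum to at most $Cn\|\Delta_t\|_F^2$. The Kullback--Leibler divergence between the two laws is therefore at most $Cn\|\Delta_t\|_F^2=o(1)$. A maximal coupling makes the states equal with probability $1-o(1)$, and afterwards we use the same noise.

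Hence, for $k=\lceil C\log n\rceil$, the pair $(U^{(k)},V^{(k)})$ equals a posterior sample up to a common rotation, with probability $1-o(1)$. Both $\pi_k$ and $\pi$ are rotation invariant. Multiplying the rotated pair and the posterior sample by one independent Haar rotation thus gives a coupling of $\pi_k$ and $\pi$, and $\E\,\TV(\pi_k,\pi)\to0$. Since $\pi$ is stationary, the distance does not increase with $k$. \qed

\subsection*{B. Proof of Theorem~\ref{thm:low}}

Fix an outcome in $\cD$. Let $\mathcal T$ be the set of bounded noise sequences $(Z_0,\dots,Z_T)$ for which all states are regular. By Lemma~\ref{lem:reg}, its Gaussian measure tends to $1$ in probability. The set $\mathcal T$ is symmetric, and $X_t$ is an odd function of the noise. For two sequences in $\mathcal T$, \eqref{eq:step} and Lemma~\ref{lem:pert}(a) give
\[
\|X_{t+1}-X'_{t+1}\|_F\le C\big(\|X_t-X_t'\|_F+\nu\|Z_{t+1}-Z'_{t+1}\|_F\big).
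\]
So each entry of $a_t$ is $C^{t+1}\nu$-Lipschitz on $\mathcal T$. Extend it to all noise sequences with the same Lipschitz constant and take the odd part. The resulting function agrees with the entry on $\mathcal T$ and has mean zero. By the Gaussian Poincar\'e inequality, its variance is at most $C^{2t+2}s/n$.

It follows that $\nu Q_0^TV^{(k)}\to0$ in probability when $k\le c\log n$. On the other hand, Appendix~A shows that the stationary chain is an $\epsilon$-equilibrium at time $2\ell$ with probability $1-o(1)$. So a posterior sample satisfies $\|\nu Q_0^TV\|\ge\sqrt{s-1}/2$ with probability $1-o(1)$. \qed

\subsection*{C. Proof of Lemmas}

\paragraph{Proof of Lemma~\ref{lem:data}.}
(a) The first two bounds are Gaussian tail bounds. The third is the standard estimate $\|(\omega_{ij}-p)\|\le C\sqrt d$ for $d\ge\log n$; see \cite[Section~3]{BvH}.

(b) Write $W_0=W'+W''$, where $W'=\sigma^{-1}(\omega_{ij}g_{ij})$ and $W''$ is the entrywise product of $\Xi$ and $S_1S_0^T$. The matrix $W''$ is a sum of $r$ terms, each equal to $\Xi$ multiplied on both sides by diagonal matrices of norm at most $\nu\sqrt T$. So $\|W''\|\le CT/\sqrt d$.

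By \cite[Theorem~3.1]{BvH}, if every row and column of a fixed $0/1$ matrix $\omega$ has at most $d'$ ones, then for $0<\tau\le1/2$,
\[
\E\|(\omega_{ij}g_{ij})\|\le(1+\tau)\Big(2\sqrt{d'}+C\sqrt{\log n/\log(1+\tau)}\Big).
\]
Take $\tau=T^{-2}$ and $d'=(1+T^{-2})d$, and recall that $\sigma^{-1}=\sqrt{s/d}$. Chernoff's bound and Gaussian concentration give
\begin{equation}\label{eq:tail}
\Pr\{\|W'\|>\beta(1+CT^{-2})\}\le\exp(-T^{10}).
\end{equation}
This proves the first claim, and Weyl's inequality gives the second.

(c) Every closed walk in the expansion of $\operatorname{tr}(W'^TW')^j$ has nonnegative expectation. Keeping the walks that traverse each edge of a tree twice, we get
\[
\E\operatorname{tr}(W'^TW')^j\ge\Cat_j\,(n-j)^{j+1}(s/n)^j\ge cnT^{-3/2}\bar\beta^{2j}\qquad(j\le T).
\]
Let $f(x)=\min(x/\bar\beta,1)^{2j}$. By~\eqref{eq:tail}, the Cauchy--Schwarz inequality and the crude bound $\E(\|W'\|_F/\bar\beta)^{4j}\le\exp(CT\log n)$, the truncation has a negligible effect. Thus $\E\sum_if(\sigma_i(W'))\ge cnT^{-3/2}$.

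By interlacing, a rank-one perturbation changes $\sum_if(\sigma_i(\cdot))$ by at most $1$. McDiarmid's inequality over the rows shows that the sum is within $T\sqrt n$ of its mean, for all $j\le T$, with probability $1-o(1)$. Adding $W''$ changes it by at most $CnT^2/\sqrt d$, as $f$ is $CT$-Lipschitz. Adding $S_1S_0^T$ and dropping $r$ terms changes it by at most $2r$. This proves the lower bound.

The entries of $W'$ satisfy Lindeberg's condition because $d\to\infty$. By the Marchenko--Pastur theorem \cite[Theorem~3.10]{BS}, its empirical singular value distribution converges to the quarter-circle law on $[0,\beta]$, whose even moments are $s^j\Cat_j$. Together with (b), this gives the limit of $\mu_j$.

(d) For the quarter-circle law $\mu$, put
\begin{equation}\label{eq:g}
\mathfrak g(\lambda)=\int\frac{\lambda\,\mu(dx)}{\lambda^2-x^2}=\sum_{j\ge0}\frac{s^j\Cat_j}{\lambda^{2j+1}}=\frac{\lambda-\sqrt{\lambda^2-4s}}{2s}\qquad(\lambda\ge\beta).
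\end{equation}
We use the phase transition theorem of~\cite{BGN}. Suppose that a square matrix has limiting singular value law $\mu$ and limiting norm $\beta$, and add $(\theta/n)UV^T$ with independent standard Gaussian $U,V\in\R^{n\times r}$. Then each of the top $r$ singular values converges to the root of $\theta\mathfrak g(\lambda)=1$ if $\theta\mathfrak g(\beta)>1$, and to $\beta$ otherwise. Here $\theta=s$ and $s\mathfrak g(\beta)=\sqrt s$, and $s\mathfrak g(h)=1$ for $s>1$. The matrix $W''$ does not affect the limits.

(e) A change of measure to pure noise gives $\E[\cZ/L(U^*,V^*)]=1$. So $\cZ\le\exp(n)L(U^*,V^*)$ with probability $1-o(1)$. Given $(U^*,V^*,\omega)$, the variable $\log L(U^*,V^*)$ has law $N(q/2,q)$, where, by (a),
\[
q=\nu^{-2}\sum_{i,j}(1+\Xi_{ij})(S_1S_0^T)_{ij}^2\le\nu^{-2}\big(C+\|\Xi\|\,n(\nu^2T)^2\big)\le Cn .
\]
The claim follows. \qed

\paragraph{Proof of Lemma~\ref{lem:pert}.}
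(a) Row $i$ of $e(X,Z)$ is $\phi(H(X),K_i(X),(A_tX)_i,z_i)$, where
\[
\phi(H,K,b,z)=\big((H+K)^{-1}-H^{-1}\big)b+\nu\big((H+K)^{-1/2}-H^{-1/2}\big)z .
\]
On the set $I\preceq H\preceq CI$, $\|K\|_F\le\eta$, both matrix coefficients have bounded first and second derivatives, and they vanish at $K=0$. Hence
\begin{equation}\label{eq:phi0}
\|\phi\|\le C\eta(\|b\|+\nu\|z\|).
\end{equation}
For two sets of arguments with $\|b\|,\nu\|z\|\le R/\sqrt n$, it also follows that
\begin{equation}\label{eq:phi1}
\|\phi-\phi'\|\le C\eta\big(\|b-b'\|+\nu\|z-z'\|\big)+\frac{CR}{\sqrt n}\big(\|K-K'\|_F+\eta\|H-H'\|_F\big).
\end{equation}
If $X$ and $X'$ have rows of norm at most $R/\sqrt n$, then
\begin{equation}\label{eq:K}
\sum_i\|K_i(X)-K_i(X')\|_F^2\le\|\Xi\|^2\sum_j\|x_jx_j^T-x_j'x_j'^T\|_F^2\le\frac{CnR^2}{d}\|X-X'\|_F^2 .
\end{equation}
Summing over the rows proves both claims, since $C(\eta R+R^2/\sqrt d)\le\zeta$.

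(b) The map $\Psi$ is built from bounded linear and bilinear maps and from smooth functions of $r\times r$ matrices. So its first two derivatives are bounded by $C$ on a ball of radius $c$ around $X$, and
\[
\Psi(X'')-\Psi(X')=\cL_{X,\Psi(X)}(X''-X')+O(\tau)\|X''-X'\|_F .
\]
The operator~\eqref{eq:L} is Lipschitz in its two subscripts, and $X'_+=\Psi(X)+O(\tau+\zeta)$. Finally, $\nu\|ZG(X'';X)-ZG(X';X)\|_F\le C\|X''-X'\|_F$, so part (a) controls the terms $e$. \qed

\paragraph{Proof of Lemma~\ref{lem:reg}.}
Each $Z_l$ is independent of the data and of the earlier states. Gaussian tail bounds and the Hanson--Wright inequality show that, on $\cD$, the noise is bounded and \eqref{eq:n1}--\eqref{eq:n3} hold, except with probability $\exp(-cT)$. It remains to prove regularity.

Condition on factors $U^*,V^*$ with rows of norm at most $\sqrt T$. The entries of $W_t$ are then independent and centered, and they satisfy Bernstein's moment condition with variance $C/n$ and scale $C/\sqrt d$. Let $[x]$ denote the projection of $x$ onto the ball of radius $R/\sqrt n$. If $X$ is independent of row $v$ of $(W_t,\Xi_t)$, then with probability at least $1-C\exp(-T^2)$,
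\begin{equation}\label{eq:bern}
\|(W_tX)_v\|\le C\Big(\frac{T\|X\|_F}{\sqrt n}+\frac{T^2\max_j\|x_j\|}{\sqrt d}\Big),\qquad
\Big\|\sum_j(\Xi_t)_{vj}[x_j][x_j]^T\Big\|_F\le\frac{CR^2T}{\sqrt d}.
\end{equation}
Taking $X=S_t$ shows that $S_t$ is regular, except with probability $\exp(-cT)$. With the same probability, $H(S_t)=hI+O(T/\sqrt n)$. The Nishimori identity transfers both facts to each state of the stationary chain. We now turn to the cold chain.

\emph{Step 1: auxiliary sequences.} Let $\theta=(\tilde c_t,\tilde H_t)_{t<T}$ range over a product of $1/n$-nets of the set $\{(c,H):\|c\|_F\le C,\ I\preceq H\preceq(1+C_0^2)I\}$ of pairs of $r\times r$ matrices. There are at most $\exp(CT\log n)$ choices. Let $v$ be a row index or a column index of $A$. Obtain $W_t^v$ and $\Xi_t^v$ by setting to zero the entries that belong to $v$. Define $\tilde X_0=X_0$ and
\begin{align*}
\tilde b_t&=S_{t+1}\tilde c_t+W_t^v\tilde X_t,\\
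\tilde x_{t+1,i}&=\tilde H_t^{-1}\tilde b_{t,i}+\nu\tilde H_t^{-1/2}z_{t+1,i}+\phi\big(\tilde H_t,\tilde K_{t,i},[\tilde b_{t,i}],z_{t+1,i}\big),
\end{align*}
where $\tilde K_{t,i}$ is the projection of $\sum_j(\Xi_t^v)_{ij}[\tilde x_{t,j}][\tilde x_{t,j}]^T$ onto the Frobenius ball of radius $\eta$.

This sequence does not depend on the variables $(\omega_{ij},g_{ij})$ that belong to $v$. By a union bound, we may assume that \eqref{eq:bern} holds for $X=\tilde X_t$, for all $\theta$, all $v$, and all $t\le T$ at which $v$ indexes a row of $W_t$. The rest of the proof is a deterministic induction. Suppose that $X_0,\dots,X_{t-1}$ are regular. Then \eqref{eq:row} shows that the rows of $X_t$ have norm at most $R/\sqrt n$. Since $\|XH(X)^{-1}\|\le1/2$, \eqref{eq:step} gives $\|X_t\|_F\le C_0$. Both bounds also hold for $t=0$.

\emph{Step 2: perturbations grow only polynomially.} Let $\mathfrak m=\max_{k\le t}\bar\beta^{t-k}\|M_{k,t}\|$. Use~\eqref{eq:bulk} with $j=t$ and $X_0=\nu Z_0$. By~\eqref{eq:n2} and Lemma~\ref{lem:data}(c), the sum of the terms that contain $Z_0,\dots,Z_t$ has squared Frobenius norm at least
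\[
\big(cT^{-3/2}-CT^3/\sqrt n\big)\,\mathfrak m^2 .
\]
The terms that contain $e_k$ have total norm at most $T\zeta\mathfrak m$. As $\|B_t\|_F\le C_0$, we get $\mathfrak m\le CT^{3/4}$. The same argument applies at earlier times, so
\begin{equation}\label{eq:amp}
\bar\beta^{l-k}\|M_{k,l}\|\le T\qquad(k\le l\le t).
\end{equation}

\emph{Step 3: comparison.} Choose $\theta$ within $1/n$ of $(S_k^TX_k,H_k)$ for all $k<t$. Fix $v$ and put $\Delta_k=X_k-\tilde X_k$. We claim that $\|\Delta_k\|_F\le CT^3/\sqrt n$ for $k\le t$. We have $\Delta_0=0$. Assume the claim up to some $k<t$, so that in particular $\|\Delta_k\|_F\le R/\sqrt n$. Then
\[
A_kX_k-\tilde b_k=W_k\Delta_k+J_k+O(1/n),\qquad J_k=(W_k-W_k^v)\tilde X_k .
\]
There are two cases.
\begin{itemize}
\item If $v$ indexes a row of $W_k$, then \eqref{eq:bern} gives $\|J_k\|_F\le CT/\sqrt n$. Replacing $\Xi_k$ by $\Xi_k^v$ affects only row $v$ of the term $\phi$, by at most $C\eta R/\sqrt n$.
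\item If $v$ indexes a column of $W_k$, then $\|J_k\|_F\le C\|\tilde x_{k,v}\|\le C\sqrt{T/n}$, because $\tilde x_{k,v}$ contains only a signal term and a Gaussian term. By~\eqref{eq:phi1}, replacing $\Xi_k$ by $\Xi_k^v$ changes the term $\phi$ by at most $(CR/\sqrt n)\|\Xi\|R^2/n\le1/\sqrt n$ in Frobenius norm.
\end{itemize}
The projections in the definition of $\tilde X$ are nonexpansive and fix the corresponding quantities of the regular state $X_k$. So \eqref{eq:phi1} and~\eqref{eq:K} give
\[
\Delta_{k+1}=W_k\Delta_kH_k^{-1}+\rho_{k+1},\qquad\|\rho_{k+1}\|_F\le\zeta\|\Delta_k\|_F+CT/\sqrt n\le CT/\sqrt n .
\]
The last constant uses only $\|\Delta_k\|_F\le R/\sqrt n$. Unrolling the recursion with~\eqref{eq:amp} yields $\|\Delta_{k+1}\|_F\le CT^3/\sqrt n$, which proves the claim.

\emph{Step 4.} Let $v$ index a row of $A_t$. By Step~3, \eqref{eq:bern} and~\eqref{eq:K},
\[
\|(A_tX_t)_v\|\le\frac{CT^3}{\sqrt n}\le\frac{R}{2\sqrt n},\qquad\|K_v(X_t)\|_F\le\frac{CR^2T}{\sqrt d}\le\eta .
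\]
So $X_t$ is regular, and the induction is complete. \qed

\paragraph{Proof of Lemma~\ref{lem:jump}.}
Fix an outcome in $\cD$, and define
\[
\Phi_t(X,X_+)=\big(X_+H(X)-A_tX\big)^TX_+-sI .
\]
Suppose that $X$ is regular and $X_+$ is its Gibbs update. By~\eqref{eq:step} and~\eqref{eq:phi0}, on the event $\nu\|Z\|_F\le C$,
\[
\Phi_t(X,X_+)=H^{1/2}\nu Z^TA_tXH^{-1}+H^{1/2}(\nu^2Z^TZ-sI)H^{-1/2}+O(\eta).
\]
Gaussian and chi-square tail bounds therefore give
\begin{equation}\label{eq:ld}
\Pr\{\|\Phi_t(X,X_+)\|>\delta/2\mid X\}\le\exp(-c\delta^2n).
\end{equation}
Using $X_t^TX_t=H_t-I$ and $A_{t+1}=A_t^T$, we also have the identity
\[
\Phi_t(X_t,X_{t+1})-\Phi_{t+1}(X_{t+1},X_t)^T=H_t(H_{t+1}-I)-(H_t-I)H_{t+1}=H_{t+1}-H_t .
\]
By~\eqref{eq:ld} and Lemma~\ref{lem:reg}, with probability $1-o(1)$ the first term has norm at most $\delta/2$ for all $t<T$. So it suffices to bound the probability of the event $\mathcal E$ that $X_0,\dots,X_T$ are regular and $\|\Phi_{t+1}(X_{t+1},X_t)\|>\delta/2$ for at least $m$ values of $t$.

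For the stationary chain, the reversed sequence $X_T,X_{T-1},\dots,X_0$ also evolves by Gibbs updates. By~\eqref{eq:ld}, the stationary probability of $\mathcal E$ is at most $T^m\exp(-cm\delta^2n)$.

The law of the cold trajectory has density $\cZ/\E_UL(U,V^{(0)})$ with respect to the stationary one, where $\E_U$ averages over the prior. If $X_0$ is regular, Gaussian integration gives
\[
\E_UL(U,V^{(0)})\ge\prod_i\det\big(H_0+K_i(X_0)\big)^{-1/2}\ge\exp(-Cn).
\]
By Lemma~\ref{lem:data}(e), the density is at most $\exp(Cn)$ on $\mathcal E$. Taking $m$ to be a large multiple of $\delta^{-2}$ finishes the proof. \qed

\paragraph{Proof of Lemma~\ref{lem:class}.}
If the lemma fails, there is a sequence of counterexamples with $n\to\infty$, $\ell\to\infty$ and $\delta\to0$. Pass to a subsequence on which $H_t\to H$ and $a_t\to a$. Then $H_{t+j}\to H$ for each fixed $j\in\mathbb Z$. Let $w$ be a unit eigenvector of $H$ with eigenvalue $\lambda$.

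By~\eqref{eq:top}, $a_{t+j}w\to(\lambda_*/\lambda)^jaw$ for every $j\in\mathbb Z$. These vectors are bounded uniformly in $j$, so
\begin{equation}\label{eq:aw}
aw=0\quad\text{unless}\quad\lambda=\lambda_* .
\end{equation}
For fixed $j$, \eqref{eq:bulk}, \eqref{eq:n2}, \eqref{eq:n3} and Lemma~\ref{lem:data}(c) give
\[
\|B_tw\|^2=\lambda^{-2j}\|N_{t,t-j}X_{t-j}w\|^2+s\sum_{i<j}\frac{s^i\Cat_i}{\lambda^{2i+1}}+o(1).
\]
The left side tends to $\lambda-1-\|aw\|^2$, because $H_t=I+a_t^Ta_t+B_t^TB_t$. The first term on the right lies between $0$ and $C(\bar\beta/\lambda)^{2j}$. Let $j\to\infty$. The series must converge, so $\lambda\ge\beta$. By~\eqref{eq:g},
\[
\|aw\|^2\le\psi(\lambda):=\lambda-1-s\mathfrak g(\lambda)=\frac{\lambda+\sqrt{\lambda^2-4s}}2-1,\qquad\text{with equality if }\lambda>\beta .
\]
The function $\psi$ is strictly increasing, and $\psi(\beta)=\sqrt s-1$.

If $s<1$, then $\psi(\beta)<0$, which forces $\lambda>\beta=\lambda_*$. By~\eqref{eq:aw}, $\psi(\lambda)=0$, that is, $\lambda=h$. Thus $H=hI$.

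If $s>1$, then $\psi>0$. Either $\lambda=\beta$ and $aw=0$, or $\lambda>\beta$ and $aw\ne0$. In the second case $\lambda=h$ and $\|aw\|^2=\psi(h)=s-1$. So $E=I-a^Ta/(s-1)$ is the projector onto the $\beta$-eigenspace of $H$, $aE=0$, and $H=\beta E+h(I-E)$.

In both cases $X_t$ is eventually $\epsilon$-critical, a contradiction. \qed

\paragraph{Proof of Lemma~\ref{lem:lin}.}
Normalize $\|\Delta\|_X=1$. If $s<1$, then $\|A_tDH^{-1}\|_F\le(1/\kappa+O(\epsilon))\|D\|_F$ and $\|D\|_F\ge c$, so (a) follows from~\eqref{eq:norm} and~\eqref{eq:key}.

Now let $s>1$. Write $Q=Q_t$, $D_\perp=D-QQ^TD$ and $\varrho^2=\|D_\perp\|_F^2+\|X^TD\|_F^2$. Then
\begin{equation}\label{eq:split}
1=\|Q^TD\|_F^2+\varrho^2,\qquad a^TQ^TD=X^TD-X^TD_\perp=O(\varrho).
\end{equation}

(a) Let $P=X_+^TA_tDH^{-1}+D^TX$. Since $H=hI+O(\epsilon)$, \eqref{eq:key} gives
\[
\|\Delta_+\|_{X_+}^2\le1-(1-\kappa^{-2})\|D_\perp\|_F^2-c\|P\|_F^2+O(\epsilon).
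\]
By~\eqref{eq:slow}, \eqref{eq:split} and the symmetry assumption,
\[
P=a^TQ^TD+D^TX+O(\|D_\perp\|_F+\epsilon)=2X^TD+O(\|D_\perp\|_F+\epsilon).
\]
So $\varrho\le C(\|D_\perp\|_F+\|P\|_F+\epsilon)$. As $a$ has a bounded inverse, \eqref{eq:split} gives $\varrho\ge c$. For small $\epsilon$ we conclude that $\|D_\perp\|_F^2+\|P\|_F^2\ge c$, which proves (a).

(b) Here $H^{-1}=E^\circ/\beta+(I-E^\circ)/h+O(\epsilon)$. Since $\Delta=D+XX^TD$ and $Fa=O(\epsilon)$, we have $y=\|F^\circ Q^TDE^\circ\|_F+O(\epsilon)$. By~\eqref{eq:slow}, the matrices $a,E,F$ of $X_+$ differ from those of $X$ by $O(\epsilon)$. Hence \eqref{eq:L} gives
\[
y_{X_+}(\Delta_+)=\|F^\circ\Lambda Q^TDH^{-1}E^\circ\|_F+O(\epsilon)=\kappa y+O(\epsilon).
\]
For the second claim, let $\alpha=\|(I-F^\circ)Q^TDE^\circ\|_F$. Dropping the last term of~\eqref{eq:key},
\[
\|\Delta_+\|_{X_+}^2\le1+(\kappa^2-1)\|Q^TDE^\circ\|_F^2+O(\epsilon)=1+(\kappa^2-1)(y^2+\alpha^2)+O(\epsilon).
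\]
By~\eqref{eq:split}, $\alpha\le C\varrho+O(\epsilon)$ and $\alpha^2+\varrho^2\le1-y^2+O(\epsilon)$. Thus $\alpha^2\le(1-c)(1-y^2)+O(\epsilon)$. Substituting this bound proves (b) for any $\gamma\le c(\kappa^2-1)$. \qed

\paragraph{Proof of Lemma~\ref{lem:esc}.}
Fix the first time $t_0$ of the interval. We construct $T^2$ copies of the cold chain that agree up to time $t_0$. If $X_{t_0}$ is not an $\epsilon$-saddle, they agree forever. Otherwise, take unit vectors $w_1$ and $w_2$ in the ranges of $F^\circ$ and $E^\circ$, and put $\Gamma=Q_{t_0+1}w_1w_2^T$. In the next step the copies share the component of the noise orthogonal to $\Gamma$. Their coordinates $\xi$ along $\Gamma$ are independent $N(0,1)$ variables.

Call a copy \emph{alive} at time $t$ if it is an $\epsilon$-saddle throughout $[t_0,t]$. At each later step, let $X$ be the state of the first alive copy, draw a fresh $Z$, and drive a copy at $X'$ with $ZG(X';X)$. If no copy is alive, all use $Z$. Each copy has the law of the cold chain.

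We work on the event that all copies are typical and that $1/n\le|\xi'-\xi''|\le T$ for every pair. Within $\cD$, this fails with probability $O(T^4/n)$. Let $\kappa_1=(1+\kappa)/2$. We claim that there is a constant $C_2$ such that any two copies $X',X''$ alive at a time $t>t_0$ satisfy, with $\Delta=X''-X'$ and $y=y_{X'}(\Delta)$,
\begin{equation}\label{eq:cone}
\|\Delta\|_{X'}^2\le2y^2,\qquad y\ge\kappa_1^{\,t-t_0-1}n^{-2},\qquad\|\Delta\|_F\le C_2\epsilon .
\end{equation}

At time $t_0+1$, Lemma~\ref{lem:pert}(a) gives $\Delta=\nu(\xi''-\xi')(\beta^{-1/2}\Gamma+O(\epsilon))$. By~\eqref{eq:slow}, $y=(1+O(\epsilon))\|\Delta\|_F$, and \eqref{eq:cone} follows.

Suppose that \eqref{eq:cone} holds at time $t$ for all alive pairs. Then every alive copy is within $C_2\epsilon$ of $X$. Consider a pair that is still alive at time $t+1$, and mark its new quantities with a plus sign. Lemmas~\ref{lem:pert}(b) and~\ref{lem:lin}(b) give
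\[
y_+\ge(\kappa-CC_2\epsilon)\,y,\qquad\|\Delta_+\|_{X'_+}^2\le(2\kappa^2-\gamma+CC_2\epsilon)\,y^2 .
\]
For small $\epsilon$, these imply the first two inequalities of~\eqref{eq:cone} at time $t+1$. They also give $\|\Delta_+\|_F\le CC_2\epsilon$.

To recover the third inequality, let $a',E',F'$ and $a'',E'',F''$ belong to the two copies at time $t+1$. Both copies are $\epsilon$-critical, so $F'a'$ and $F''a''=a''E''$ are $O(\epsilon)$. Therefore
\[
F'(a''-a')E'=(F'-F'')\,a''\,(E'-E'')+O(\epsilon)=O(\|\Delta_+\|_F^2+\epsilon).
\]
The left side has norm $y_+\ge c\|\Delta_+\|_F$. So $\|\Delta_+\|_F\le C'(\|\Delta_+\|_F^2+\epsilon)$, with $C'\ge1$ independent of $C_2$. Since $\|\Delta_+\|_F\le1/(2C')$ for small $\epsilon$, we get $\|\Delta_+\|_F\le2C'\epsilon$. This proves the claim with $C_2=2C'$.

For a suitable $C_1$, the last two inequalities of~\eqref{eq:cone} are incompatible at the end of an interval of $\lceil C_1\log n\rceil$ times. So at most one copy is alive then. The expected number of copies that are alive then, on $\cD$, is at most $1+O(T^6/n)\le2$. Hence the probability that $\cD$ holds and a given copy is alive is at most $2/T^2$. A union bound over $t_0\le T$ completes the proof. \qed

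\end{document}
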